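# Identification and robust estimation in nonparametric errors-in-variables models with conditionally spherical errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical symmetry of the errors is the standard assumption behind orthogonal regression. It is shown that this assumption also identifies nonparametric errors-in-variables models. If the true covariates are bounded, the regression function is Lipschitz and the errors are spherically symmetric given the true covariates, then the law of the observations determines the whole model. The error law is unknown, may depend arbitrarily on the unobserved covariates and need not have moments. No replicates or instruments are used. An estimator is built from the empirical characteristic function on a single sphere. Suppose that the regression function has Hölder smoothness $s\ge2$, the design density is bounded above and below on a cube, and the conditional characteristic function of the errors is bounded below on a sphere of suitable radius. When a fraction $\alpha$ of the $n$ observations is replaced by outliers, the uniform error is of order $\{\log\log(1/\delta)/\log(1/\delta)\}^s$, with $\delta=\alpha+1/n$. This rate is minimax, even for partially linear models with known normal errors.

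*Keywords:* Fisher-consistency; Helmholtz equation; Heteroscedastic measurement errors; Minimax rates; Orthogonal regression

## 1. Introduction

A regression model whose covariates are measured with error cannot be fitted without some information about the errors. For linear models, a classical choice is to assume that the errors of the response and of the covariates form a spherically symmetric vector. This leads to orthogonal regression and, since no moments are involved, to its robust versions (Zamar, 1989; He and Liang, 2000; Fekri and Ruiz-Gazen, 2004). We ask how much of the linear structure is really needed. Consider the errors-in-variables (EV) model

$$y=m(x)+e,\qquad v=x+e_x, \tag{1}$$

where $x\in\mathbb R^p$ is not observed. With $d=p+1$, the observation $z=(v,y)\in\mathbb R^d$ is the sum of the true point $S=(x,m(x))$ and the error $\epsilon=(e_x,e)$. A special case is the partially linear model with errors in all the variables,

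$$x=(x_*,t)\in\mathbb R^{p-1}\times\mathbb R,\qquad m(x)=\beta^{\mathrm T}x_*+g(t). \tag{2}$$

Bianco and Spano (2017) obtain robust and consistent estimators of $\beta$ and $g$ when $t$ is observed exactly and the remaining errors are spherical and independent of the covariates. They condition on $t$ to recover a linear EV model. This is impossible when $t$ also carries an error, a case they set aside as requiring other methods.

The available methods for that case rest on deconvolution. Fan and Truong (1993), Liang (2000) and Zhu and Cui (2003) use a known error law. Without that knowledge, Schennach and Hu (2013) and Gassiat et al. (2022) identify nonparametric EV models in which $x$, $e_x$ and $e$ are mutually independent. Capitao-Miniconi et al. (2023) give nearly optimal rates for the support of the signal in the same framework. A spherical vector has independent blocks only if it is normal, so these results exclude multivariate Student or contaminated normal errors. They also exclude errors whose size depends on the quantity being measured. Hu and Schennach (2008) allow such dependence, but need an instrument.

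We assume only that $\epsilon$ is spherically symmetric *conditionally on $x$*. The law of $z$ is then not a convolution, and there is an unknown error distribution at every value of $x$. Our main result is that, for bounded $x$ and Lipschitz $m$, the law of $z$ determines $m$, the law of $x$ and all these error distributions. To our knowledge, this is new even for heteroscedastic normal errors. Under further smoothness and positivity conditions, we find the minimax rate for $m$ jointly in the sample size and the fraction of outliers. For errors independent of $x$, we also obtain identification with an unknown scatter matrix and, separately, with unbounded linear covariates in (2).

Several of our tools are classical. The insensitivity of complex moments to circularly symmetric blur is used in image analysis (Flusser and Zitová, 2004). Our uniqueness lemma is a Helmholtz version of the harmonic approximation theorems that go back to Walsh (1929). It is related to inverse source problems (Isakov, 1990; see Moradifam, 2026, for atomic sources) and to the Pompeiu problem (Brown et al., 1973). We also use propagation of smallness (Alessandrini et al., 2009) and lower bounds by moment matching (Cai and Low, 2011). Powers of $\log\log n/\log n$ appear in density deconvolution in Meister (2007) and Gassiat et al. (2022).

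Section 2 introduces the estimator. Section 3 deals with identification and consistency, and Section 4 with optimal rates under contamination. Section 5 gives two examples of non-identifiability. All proofs are in Appendix A.

## 2. Estimators

We write $|\cdot|$ for the Euclidean norm, $d\theta$ for the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^d$, and $\|\cdot\|$ for the norm of $L^2(d\theta)$. The law of $x$ is $\nu$.

### 2.1. Classical approach

Let $p=1$ and regard $z=v+iy$ as a complex number. The total least squares line passes through $Ez$, and its angle is half the argument of $E(z-Ez)^2$. The method works because spherical errors do not change $Ez$ or $Ez^2$. In fact, when the moments exist, they do not change any $Ez^k$. In general dimension, the mean value property gives $Eh(z)=Eh(S)$ for every harmonic polynomial $h$, even if the law of $\epsilon$ depends on $x$.

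This suggests fitting a surface through harmonic moments of all orders. However, these moments need not exist, and a single outlier can move their sample versions arbitrarily far.

### 2.2. Proposal

We replace harmonic polynomials by the plane waves $e^{ir\theta^{\mathrm T}z}$, $\theta\in\mathbb S$, for one fixed $r>0$. They are bounded solutions of the Helmholtz equation $(\Delta+r^2)h=0$. Put

$$\Omega_d(a)=\int\cos(a\theta_1)\,d\theta,\qquad \varphi_r(x)=E\{\Omega_d(r|\epsilon|)\mid x\},$$

and, for a function $m$ and a finite measure $w$,

$$\mathcal F(m,w)(\theta)=\int \exp\{ir\theta^{\mathrm T}(x,m(x))\}\,w(dx).$$

If $\epsilon$ is spherical given $x$, conditioning on $x$ yields

$$E\,e^{ir\theta^{\mathrm T}z}=\mathcal F(m,\varphi_r\nu)(\theta),\qquad\theta\in\mathbb S. \tag{3}$$

Thus, on a sphere of frequencies, the errors only reweight the design. They do not move the graph of $m$.

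Let $D=[-1,1]^p$, and let $\Theta$ be a set of pairs $(m,w)$, where $m$ is Lipschitz on $D$ with $|m|\le M$ and $w$ is a nonnegative measure on $D$ of mass at most one. We require $\Theta$ to be compact under uniform convergence of $m$ and weak convergence of $w$. For instance, $\Theta$ may contain all such pairs with a given bound on the Lipschitz constant. The procedure is as follows.

- **Step 1:** Choose $0<r<\pi/(2M)$ and compute $\widehat{\mathcal F}_n(\theta)=n^{-1}\sum_{j=1}^ne^{ir\theta^{\mathrm T}z_j}$.
- **Step 2:** Let $(\widehat m,\widehat w)$ be a measurable minimizer of $\|\widehat{\mathcal F}_n-\mathcal F(m,w)\|$ over $\Theta$.
- **Step 3:** Under (2), restrict $\Theta$ to partially linear functions and define $\widehat\beta$ and $\widehat g$ by $\widehat m(x)=\widehat\beta^{\mathrm T}x_*+\widehat g(t)$.

This is a minimum distance estimator in the spirit of Heathcote (1977) and Donoho and Liu (1988). No error distribution is estimated.

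By an *$\alpha$-contaminated sample* we mean $n$ independent copies of $z$, of which at most $\alpha n$ have been replaced by arbitrary points. The replacement may be random and may depend on the whole sample. It changes $\widehat{\mathcal F}_n$ by at most $2\alpha$.

## 3. Identification and consistency

We consider the following conditions.

**H1.** For $\nu$-almost every $x$, the conditional law of $\epsilon$ given $x$ is invariant under orthogonal transformations of $\mathbb R^d$.

**H2.** The support of $\nu$ is bounded and $m$ is Lipschitz on it.

**H3.** The support of $\nu$ lies in $D$, $\varphi_r>0$ $\nu$-almost everywhere, and $(m,\varphi_r\nu)\in\Theta$.

Under **H1** and **H2**, neither $x$ nor $\epsilon$ needs a density, and the support of $\nu$ is unknown. Condition **H3** is used only for estimation. The function $\varphi_r$ is positive for every $r$ when the errors are conditionally a scale mixture of normals, which covers Student, Cauchy and contaminated normal laws. For other laws, $P(r|\epsilon|>1\mid x)\le1/4$ gives $\varphi_r\ge5/16$, because $\Omega_d\ge3/4$ on $[0,1]$.

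The next lemma makes the criterion in Step 2 Fisher-consistent.

**Lemma 3.1.** *Let $m,m'$ be Lipschitz functions on $\mathbb R^p$ bounded by $M$. Let $\sigma$ be a finite signed measure with compact support in the union of their graphs, such that $\int e^{ir\theta^{\mathrm T}z}\sigma(dz)=0$ for all $\theta\in\mathbb S$. Then $\sigma=0$ in each of the following cases:*

(a) *$0<r<\pi/(2M)$;*

(b) *$m=m'$ and $r$ is any nonzero complex number.*

The geometric reason is that neither graph can hide a part of the other: every point of their union is visible from above or from below. We now state the main result.

**Theorem 3.1.** *If two models of the form (1) satisfy **H1** and **H2** and give the same law to $z$, then they give the same law to $(x,m(x),\epsilon)$. In particular, they have the same $\nu$, and their regression functions agree on its support.*

Condition **H1** fixes the relative scales of the errors. If the errors are independent of the covariates, these scales need not be known.

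**Theorem 3.2.** *Consider the models (1) that satisfy **H2** and in which $\epsilon=B\epsilon_0$, where $B$ is an unknown nonsingular matrix and $\epsilon_0$ is spherically symmetric, of unknown law and independent of $x$. Within this class, the law of $z$ determines the law of $(x,m(x),\epsilon)$.*

Independence also removes all tail conditions on the linear covariates of a partially linear model.

**Theorem 3.3.** *Consider the models (1)–(2) in which $\epsilon$ is spherically symmetric and independent of $x$, $t$ is bounded, $g$ is Lipschitz, and no nontrivial linear combination of $x_*$ is almost surely a function of $t$. Within this class, the law of $z$ determines $\beta$, the law of $t$, and $g$ on the support of $t$.*

Finally, the proposal is consistent without smoothness or symmetry of the design.

**Theorem 3.4.** *Assume **H1**–**H3** and $0<r<\pi/(2M)$. If $\widehat m$ is computed from $\alpha_n$-contaminated samples with $\alpha_n\to0$, then $\sup_{\operatorname{supp}\nu}|\widehat m-m|\to0$ almost surely.*

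## 4. Robustness and optimal rates

Fix $s\ge2$, positive constants $M,L,\kappa$, and $0<r<\pi/(2M)$. Let $\mathcal H_s$ be the set of functions on $\mathbb R^p$ with $|m|\le M$ whose partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $\Theta_s$ be the set of pairs $(m|_D,w)$ where $m\in\mathcal H_s$ and $w$ has mass at most one and a density on $D$ with values in $[0,1/\kappa]$. It is compact by the Arzelà–Ascoli theorem. Let $\mathcal P_s$ be the class of models that satisfy **H1** and the following condition.

**H4.** $m\in\mathcal H_s$, and $x$ takes values in $D$ and has a density $f_x$ with $\kappa\le f_x\varphi_r\le1/\kappa$ on $D$.

Define the nondecreasing function

$$\lambda(\delta)=\frac{\log\log(1/\delta)}{\log(1/\delta)},\qquad 0<\delta\le e^{-e},$$

with $\lambda(0)=0$ and $\lambda(\delta)=1/e$ for $\delta>e^{-e}$. In this section $c$ and $C$ are positive constants that depend only on $p,r,s,M,L,\kappa$. The key step is a sharp quantitative form of Lemma 3.1.

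**Theorem 4.1.** *Let $(m,w),(m',w')\in\Theta_s$, and let the density of $w$ be at least $\kappa$ on $D$. Then*

$$\sup_D|m-m'|\le C\,\lambda\big(\|\mathcal F(m,w)-\mathcal F(m',w')\|\big)^s .$$

**Theorem 4.2.** *Take $\Theta=\Theta_s$. For every model in $\mathcal P_s$, every $n\ge1$, every $\alpha\in[0,1]$ and every $\alpha$-contaminated sample,*

$$E\sup_D|\widehat m-m|\le C\,\lambda(\alpha+1/n)^s .$$

*Under (2), the estimators of Step 3 satisfy the same bound for $E|\widehat\beta-\beta|$ and $E\sup_{[-1,1]}|\widehat g-g|$.*

The estimator does not use $\alpha$. The bound holds up to the boundary of $D$, and it requires no continuity in $x$ of the design density or of the error law. The next result shows that it cannot be improved.

**Theorem 4.3.** *Let $\kappa\le2^{-p-1}e^{-r^2/2}$. Consider the models in $\mathcal P_s$ that have the form (2), with $\epsilon\sim N(0,I_d)$ independent of $x$. Taking suprema over these models and all $\alpha$-contaminations, and infima over all estimators,*

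(a) $\displaystyle\inf_{\widetilde g}\ \sup\ E\sup_{[-1,1]}|\widetilde g-g|\ge c\,\lambda(\alpha+1/n)^s$;

(b) *if $p\ge2$,* $\displaystyle\ \inf_{\widetilde\beta}\ \sup\ E|\widetilde\beta-\beta|\ge c\,\lambda(\alpha+1/n)^{2\lceil s\rceil+8}$.

Since $g(t)=m(0,t)$, the minimax risk for $m$ over $\mathcal P_s$ has exact order $\lambda(\alpha+1/n)^s$ for such $\kappa$. In terms of rates, unknown, heavy-tailed and heteroscedastic errors are therefore no worse than known normal errors. We do not claim that this rate is optimal for each individual error law.

Part (b) shows that, once $t$ is measured with error, no estimator of $\beta$ has a polynomial rate or a bias of order $\alpha$ uniformly over this class. Its exponent does not match that of Theorem 4.2, and the exact exponent for $\beta$ remains open.

## 5. Examples

Neither half of **H2** can be dropped from Theorem 3.1. In both examples $p=1$.

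**Example 5.1** (irregular regression function). By Vitali's covering theorem, the unit disc is, up to a null set, a disjoint union of countably many discs of radius less than $1/2$. After a rotation, their centres have distinct abscissae. Let $z$ be uniform on the unit disc and let $S$ be the centre of the small disc that contains $z$. Then **H1** holds and $S=(x,m(x))$ for a bounded measurable $m$, which is not almost surely zero. By reflection, a model with regression function $-m$ gives the same law to $z$.

**Example 5.2** (unbounded covariate). We adapt a classical example for the Radon transform (Helgason, 1999). Let $m=0$ and $\zeta=x+i(\eta+1)$. On the set $\{\eta\ge-x^2\}$, where $|\zeta|\ge1/2$, give $(x,\eta)$ one of the two densities proportional to $h_\pm=|\zeta|^{-3}\pm\operatorname{Re}\zeta^{-3}$. Given $(x,\eta)$, let $\epsilon$ be uniform on the circle of squared radius $\eta+x^2$. The density of $z$ is proportional to

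$$\int h_\pm(x,\,v^2+y^2-2vx)\,dx .$$

Along this line $\zeta$ is a nonvanishing affine function of $x$, so $\int\zeta^{-3}dx=0$. Hence both signs give the same normalizing constant and the same law of $z$. Yet the two densities of $x$ differ by a nonzero multiple of $\operatorname{Im}\{x+i(1-x^2)\}^{-2}$.

## Appendix A

We use the following standard facts, valid for complex $r\ne0$; see Stein and Weiss (1971, Chapter IV) for spherical harmonics. Balls $B(z,b)$ are closed, and constants may change from line to line.

**(F1)** The function $\Omega_N(a)=\sum_{l\ge0}(-a^2/4)^l\,\Gamma(N/2)/\{l!\,\Gamma(l+N/2)\}$ is entire and tends to one locally uniformly as $N\to\infty$. For real $a$, $1-a^2/(2N)\le\Omega_N(a)\le1$.

**(F2)** A solution of $(\Delta+r^2)h=0$ is real analytic. If it is defined near $B(0,b)$, separation of variables gives on that ball

$$h(z)=\sum_{k\ge0}P_k(z)\,\Omega_{d+2k}(r|z|), \tag{A.1}$$

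where $P_k$ is a homogeneous harmonic polynomial of degree $k$. The terms are orthogonal on every sphere centred at $0$, and $\sup_{\mathbb S}|P_k|\le C(1+k)^d\|P_k\|$.

**(F3)** The Funk–Hecke formula gives

$$\int e^{ir\theta^{\mathrm T}z}P_k(\theta)\,d\theta=c_kP_k(z)\,\Omega_{d+2k}(r|z|),\qquad c_k=\frac{(ir/2)^k\,\Gamma(d/2)}{\Gamma(k+d/2)}.$$

**(F4)** The operator $-(\Delta+r^2)$ has a locally integrable radial fundamental solution $\Phi$. For $r>0$, $|\Phi(z)|\le C(1+|z|^{3/2-d})$.

The *potential* of a compactly supported finite signed measure $\sigma$ is $u=\Phi*\sigma$. It is locally integrable, satisfies $-(\Delta+r^2)u=\sigma$, and is real analytic off the support of $\sigma$.

**Lemma A.1.** *Let $\sigma$ be supported in $B(0,R)$, $R\ge1$, with total variation at most $2$. Let $\delta$ be the $L^2(d\theta)$ norm of $\int e^{ir\theta^{\mathrm T}z}\sigma(dz)$, and let $|z|\ge5R$. If $\delta=0$, then $u(z)=0$. If $r>0$ and $\delta>0$, then $|u(z)|\le Ce^{-c/\lambda(\delta)}$, where $c,C$ depend only on $d,r,R$.*

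**Proof.** The function $h=\Phi(z-\cdot)$ solves the Helmholtz equation near $B(0,4R)$. It is bounded on that ball, uniformly in $z$ when $r>0$. By (F1), there is $b\in[3R,4R]$ with $\inf_k|\Omega_{d+2k}(rb)|>0$. Thus $\|P_k\|\le Cb^{-k}$ in (A.1), and the $k$th term is at most $C(1+k)^d3^{-k}\le C2^{-k}$ on $B(0,R)$. By (F3), the integral of that term with respect to $\sigma$ is also at most $C\delta/|c_k|$ in modulus. Hence, for every integer $K\ge1$,

$$|u(z)|\le C\{2^{-K}+(CK)^K\delta\}.$$

If $\delta=0$, let $K\to\infty$. Otherwise it suffices to treat small $\delta$. Then $K=\lfloor1/\{2\lambda(\delta)\}\rfloor$ gives $(CK)^K\le\delta^{-1/2}$, and the bound follows. ∎

**Lemma A.2.** *Let $0<rb\le1$ and let $h$ solve the Helmholtz equation near $B(z_0,b)$. Suppose that $|h|\le1$ on this ball and $|h|\le\eta$ on $B(z_0,b/2)$. Then, for $0<a<1$,*

$$|h|\le Ca^{-d-1}\eta^{a/2}\quad\text{on }B(z_0,(1-a)b).$$

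**Proof.** Expand $h$ around $z_0$. By (F1), the factors $\Omega_{d+2k}$ in (A.1) lie in $[3/4,1]$. Therefore $b^k\|P_k\|\le C\min(1,2^k\eta)\le C(2^k\eta)^{a/2}$. On $B(z_0,(1-a)b)$ this gives $|h|\le C\eta^{a/2}\sum_k(1+k)^de^{-ka/2}$. ∎

**Proof of Lemma 3.1.** Normalize $\sigma$ so that Lemma A.1 applies. Put $m_-=\min(m,m')$, $m_+=\max(m,m')$ and

$$\mathcal K=\{(x,y):|x|\le R,\ m_-(x)\le y\le m_+(x)\}.$$

The potential $u$ vanishes near infinity. Every point outside $\mathcal K$ lies on a vertical half-line that misses $\mathcal K$, so $u=0$ outside $\mathcal K$ by analyticity. In case (b), $\mathcal K$ is a null set. Then $u=0$ almost everywhere and $\sigma=0$.

In case (a), choose $r_1>r$ and $\eta_0>0$ with $r_1(M+\eta_0)<\pi/2$. For $0<\eta<\eta_0$ let

$$G_\eta=\{(x,y):|x|<R+1,\ m_-(x)-\eta<y<m_+(x)+\eta\}.$$

This domain lies in the slab $|y|<M+\eta_0$, so its first Dirichlet eigenvalue is at least $r_1^2$. Thus $-(\Delta+r^2)$ is coercive on $H_0^1(G_\eta)$ and obeys the weak comparison principle.

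Fix a real $f\in C_c^\infty(\mathbb R^d)$, and let $h_\eta\in H_0^1(G_\eta)$ solve $-(\Delta+r^2)h_\eta=f$. It is smooth inside $G_\eta$. Comparison with a multiple of $\cos(r_1y)$ shows that $h_\eta$, and hence $\Delta h_\eta$, is bounded uniformly in $\eta$. The domains $G_\eta$ satisfy an exterior cone condition, also uniformly in $\eta$. The boundary Hölder estimate (Gilbarg and Trudinger, 2001, Theorem 8.27) therefore gives

$$|h_\eta(z)|\le C\operatorname{dist}(z,\partial G_\eta)^a,$$

with $C$ and $a>0$ independent of $\eta$.

Every point of $\operatorname{supp}\sigma$ lies on the graph of $m_+$ or of $m_-$, hence within distance $\eta$ of $\partial G_\eta$. Since $u$ is supported in the compact set $\mathcal K\subset G_\eta$,

$$\Big|\int uf\Big|=\Big|\int h_\eta\,d\sigma\Big|\le C\eta^a .$$

Letting $\eta\to0$ and varying $f$ gives $u=0$ almost everywhere, so $\sigma=0$. ∎

**Proof of Theorem 3.1.** Mark the second model with primes, and extend $m,m'$ to Lipschitz functions on $\mathbb R^p$ bounded by some $M$. By (3) and Lemma 3.1(a), for $0<r<\pi/(2M)$ the image of $\varphi_r\nu$ on the graph of $m$ equals the image of $\varphi'_r\nu'$ on the graph of $m'$. As $r\to0$, both $\varphi_r$ and $\varphi_r'$ tend boundedly to one. Hence $S$ and $S'$ have the same law, so $\nu=\nu'$ and $m=m'$ on the support of $\nu$.

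Now (3) and Lemma 3.1(b) give $\varphi_r=\varphi_r'$ $\nu$-almost everywhere, for every $r>0$. Using rational $r$ and continuity, the conditional characteristic functions $\omega\mapsto\varphi_{|\omega|}(x)$ and $\omega\mapsto\varphi'_{|\omega|}(x)$ coincide for $\nu$-almost every $x$. ∎

**Proof of Theorem 3.2.** Let $F,F'$ be the characteristic functions of $S,S'$ in two models with the same law of $z$. They are entire and of exponential type, and

$$F(\omega)\,\phi(q(\omega))=F'(\omega)\,\phi'(q'(\omega)),\qquad\omega\in\mathbb R^d. \tag{A.2}$$

Here $q,q'$ are positive definite quadratic forms, and $\phi,\phi'$ are continuous on $[0,\infty)$ with value one at $0$. By the Cholesky factorization, a lower triangular change of the variable $z$ turns $q$ into $|\omega|^2$. Such a change preserves **H2**, because the response is the last coordinate. So assume $q(\omega)=|\omega|^2$. If $q'$ is proportional to $q$, Theorem 3.1 applies.

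Otherwise, choose $\omega_1,\omega_2$ with $q'(\omega_1)=q'(\omega_2)$ and $q(\omega_1)=a<1=q(\omega_2)$. For small real $\tau$, (A.2) gives

$$\frac{\phi(\tau^2)}{\phi(a\tau^2)}=\frac{F(\tau\omega_1)F'(\tau\omega_2)}{F'(\tau\omega_1)F(\tau\omega_2)}.$$

The right side is meromorphic in $\tau\in\mathbb C$ and even. It therefore equals $G(\tau^2)$, with $G$ meromorphic and $G(0)=1$. By iteration, $\phi(\zeta)=\prod_{j\ge0}G(a^j\zeta)$ for small $\zeta\ge0$. This product defines a meromorphic function $\widetilde\phi$ on $\mathbb C$. Define $\widetilde\phi'$ in the same way. For each $\theta\in\mathbb S$, analytic continuation gives

$$F(\tau\theta)\,\widetilde\phi(\tau^2)=F'(\tau\theta)\,\widetilde\phi'(\tau^2q'(\theta)),\qquad\tau\in\mathbb C. \tag{A.3}$$

Suppose that $\widetilde\phi$ has a zero or a pole at $\tau_0^2$, necessarily with $\tau_0\neq0$. As $q'(\mathbb S)$ is a nondegenerate interval, $\widetilde\phi'(\tau_0^2q'(\theta))$ is finite and nonzero on a nonempty open subset of $\mathbb S$. On that subset $F'(\tau_0\theta)=0$ in the case of a zero, and $F(\tau_0\theta)=0$ in the case of a pole. By analyticity the same holds on all of $\mathbb S$, which contradicts Lemma 3.1(b).

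Hence $\widetilde\phi$ is entire and has no zeros, and by symmetry the same holds for $\widetilde\phi'$. By (A.3), $F(\tau\theta)$ and $F'(\tau\theta)$ have the same zeros in $\tau$, with multiplicities, and their ratio is even. Hadamard's factorization theorem shows that this ratio is $e^{b\tau}$ for some $b$, and evenness gives $b=0$. So $F=F'$. Since $F\ne0$ on a dense subset of $\mathbb R^d$, (A.2) shows that the error laws agree. ∎

**Proof of Theorem 3.3.** Take two models with the same law of $z$, and let $F,F'$ be the characteristic functions of $S,S'$. Let $a_0$ be the unit vector of the $t$-axis, let $a=(-\beta,0,1)/(1+|\beta|^2)^{1/2}$, and define $a'$ similarly. The characteristic functions of the errors are radial and do not vanish near $0$. So, for small real $\tau$,

$$F'(\tau a)F(\tau a_0)=F(\tau a)F'(\tau a_0).$$

The variables $a^{\mathrm T}S$ and $t'$ are bounded, so the right side is the characteristic function of a bounded variable. The sum of independent copies of $a^{\mathrm T}S'$ and $t$ has the same moments as that variable, and is therefore bounded. Hence $a^{\mathrm T}S'$ is bounded, and by symmetry so is $a'^{\mathrm T}S$.

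Project both models orthogonally on the span of $a_0,a,a'$, which has dimension two or three. The projected errors are spherical and the projected true points are bounded. The vector $a+a'$ is orthogonal to $a_0$ and has positive inner product with $a$ and $a'$. Taking it as the direction of the last axis, both projected true points lie on Lipschitz graphs. By Theorem 3.1 they have the same law.

In particular, $t$ and $t'$ have the same law, and $S$ satisfies the equation of the second model almost surely. That is, $(\beta-\beta')^{\mathrm T}x_*=g'(t)-g(t)$. It follows that $\beta=\beta'$ and that $g=g'$ on the support of $t$. ∎

**Proof of Theorem 3.4.** Put $w=\varphi_r\nu$, and let $\widehat{\mathcal F}^0_n$ be computed from the uncontaminated sample. By the definition of the estimator,

$$\|\mathcal F(\widehat m,\widehat w)-\mathcal F(m,w)\|\le4\alpha_n+2\|\widehat{\mathcal F}^0_n-\mathcal F(m,w)\|. \tag{A.4}$$

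The right side tends to zero almost surely, by (3) and the strong law in $L^2(d\theta)$. Since $\mathcal F$ is continuous on the compact set $\Theta$, every limit point $(m^*,w^*)$ of the estimators satisfies $\mathcal F(m^*,w^*)=\mathcal F(m,w)$. By Lemma 3.1(a), $m^*=m$ on $\operatorname{supp}w=\operatorname{supp}\nu$. ∎

**Proof of Theorem 4.1.** Let $f,f'$ be the densities of $w,w'$. Let $\sigma$ be the image of $w$ on the graph of $m$ minus the image of $w'$ on the graph of $m'$, and let $u$ be its potential. Put

$$\delta=\|\mathcal F(m,w)-\mathcal F(m',w')\|,\qquad a=m-m',\qquad A=\max_D|a|.$$

By (F4) and the bounds on $f$ and $f'$, $|u|\le C$ on $\mathbb R^d$.

The lower bound on $f$ is preserved under weak limits. Compactness of $\Theta_s$ and Lemma 3.1(a) therefore show that $A\to0$ uniformly as $\delta\to0$. So we may assume that $\delta>0$ and that $A$ is positive and smaller than any prescribed constant. Changing the signs of both functions if needed, let $a(x_0)=A$ with $x_0\in D$.

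We construct a solution $\psi$ of the Helmholtz equation near the two graphs and bound $\int\psi\,d\sigma$ from both sides.

*Step 1: behaviour of $a$ near $x_0$.* Let $\ell=A^{1/s}\le1$, and let $P$ be the Taylor polynomial of $a$ at $x_0$ of degree $\lceil s\rceil-1$. Then $|a(x)-P(x)|\le C|x-x_0|^s$. The set $D$ contains a cube of side $\ell$ with a vertex at $x_0$, and $|P|\le CA$ on it. By equivalence of norms on polynomials, the coefficients of $P$ of degree $j$ are $O(A\ell^{-j})$. Hence

$$a(x)\ge A-CA|x-x_0|/\ell,\qquad x\in D. \tag{A.5}$$

For $|x-x_0|>\ell$ this simply follows from $|a|\le A$.

*Step 2: the test function.* Let $\vartheta\in(0,1)$ be a constant to be fixed in Step 3; until then, constants do not depend on it. Put

$$\rho=\vartheta\ell,\qquad W=\frac{\rho\log(1/\rho)}{4\sqrt p}.$$

For small $A$ we have $\rho\le W\le1$. Let $J$ be a real function on $\mathbb R^p$ whose Fourier transform is smooth, supported in the unit ball and equal to one near $0$. Then $\int J=1$, all its other moments vanish, and $J$ is entire with $|J(x+i\eta)|\le C_Ne^{|\eta|}(1+|x|)^{-N}$ for every $N$. Define the entire functions

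$$\gamma=m'*\{\rho^{-p}J(\cdot/\rho)\},\qquad\chi(x)=J\Big(\frac{x-x_0}{2\rho}\Big)^2 .$$

On $\mathbb R^p$ we have $|\gamma-m'|\le C\rho^s$ and, because $s\ge2$, $|\nabla\gamma|+|\nabla^2\gamma|\le C$. Also $\chi\ge0$ there, and

$$\int_D\chi\ge c\rho^p,\qquad\int\chi\le C\rho^p,\qquad\int|x-x_0|\,\chi\le C\rho^{p+1}. \tag{A.6}$$

On the tube $\{x\in\mathbb C^p:\max_i|\operatorname{Im}x_i|\le2W\}$ we have $e^{|\operatorname{Im}x|/\rho}\le\rho^{-1/2}$. Thus $|\chi|$ and $|\nabla^2\gamma|$ are at most $C\rho^{-1/2}$ there, and $|\nabla\gamma(x)-\nabla\gamma(\operatorname{Re}x)|\le CW\rho^{-1/2}$, which is small. Writing $q=1+\sum_i(\partial_i\gamma)^2$, we get on the tube

$$|q|\ge1/2,\qquad|\nabla\gamma|\le C,\qquad|\Delta\gamma|\le C/W .$$

Let $\chi^*(x)$ be the maximum of $|\chi|$ on the polydisc of centre $x$ and radius $W$. The decay of $J$ gives $\int_{\mathbb R^p}\chi^*\le C\rho^{-1/2}W^p$.

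Put $\xi=y-\gamma(x)$. The series $\psi=\sum_{j\ge0}b_j(x)\xi^j/j!$ formally solves $(\Delta+r^2)\psi=0$ in the variables $(x,y)$ if

$$q\,b_{j+2}=2\nabla\gamma^{\mathrm T}\nabla b_{j+1}+(\Delta\gamma)\,b_{j+1}-\Delta b_j-r^2b_j .$$

We start from $b_0=0$ and $b_1=\chi$.

Fix $j\ge1$ and $x$ with $\max_i|\operatorname{Im}x_i|\le W$. Let $N_0=0$ and, for $1\le k\le j$, let $N_k$ be the maximum of $|b_k|$ on the polydisc of centre $x$ and radius $W\{1-(k-1)/j\}$. Cauchy's estimates give

$$N_{k+2}\le C(j/W)N_{k+1}+C(j/W)^2N_k,\qquad 0\le k\le j-2.$$

Hence $N_j\le(Cj/W)^{j-1}\chi^*(x)$. Since $j^{j-1}\le e^{j-1}j!$, there is a constant $C_1$ with

$$|b_j(x)|/j!\le(C_1/W)^{j-1}\chi^*(x).$$

Let $\tau=W/(4C_1)$. The series converges uniformly for such $x$ and complex $|\xi|\le2\tau$. Its sum is holomorphic in the interior of that region, so it is a true solution. At real points with $|\xi|\le\tau$, summing the series and applying Cauchy's estimates yields

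$$|\psi-\xi\chi|\le C\xi^2\chi^*/W,\qquad|\psi|\le C\tau\rho^{-1/2},\qquad|\nabla\psi|\le C\rho^{-1/2}. \tag{A.7}$$

*Step 3: lower bound.* On $\operatorname{supp}\sigma$ we have $|\xi|\le A+C\rho^s\le CA$. For any fixed $\vartheta$, this is at most $\tau/8$ when $A$ is small. Moreover,

$$\int\xi\chi\,d\sigma=\int_Da\chi f+\int_D(m'-\gamma)\chi(f-f').$$

By (A.5)–(A.7),

$$\int\psi\,d\sigma\ge A\rho^p(c-C\vartheta-C\vartheta^s)-CA^2\rho^{-1/2}W^{p-1}.$$

Fix $\vartheta$ so that the bracket is at least $c/2$. The last term, divided by $A\rho^p$, is $O\{\rho^{s-3/2}\log^{p-1}(1/\rho)\}$ and tends to zero with $A$. Thus, for small $A$,

$$\int\psi\,d\sigma\ge c\rho^{p+s}. \tag{A.8}$$

*Step 4: upper bound.* Let $\zeta=\zeta_1(x)\zeta_2(\xi/\tau)$, where $\zeta_1,\zeta_2$ are fixed smooth functions. We take $\zeta_1$ equal to one on $[-2,2]^p$ and supported in $[-3,3]^p$, and $\zeta_2$ equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Then

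$$\int\psi\,d\sigma=-\int u\,(\Delta+r^2)(\zeta\psi)=-\int u\,(2\nabla\zeta^{\mathrm T}\nabla\psi+\psi\Delta\zeta).$$

The set $E=\operatorname{supp}\nabla\zeta$ has volume at most $C\tau$. Also $|\nabla\zeta|\le C/\tau$ and $|\Delta\zeta|\le C/\tau^2$. By (A.7),

$$\Big|\int\psi\,d\sigma\Big|\le C\rho^{-1/2}\sup_E|u|. \tag{A.9}$$

Fix a constant $b\le\min(1/2,1/r)$ such that $|\nabla^2\gamma|\le1/b$ on $\mathbb R^p$. We claim that for each $z=(x,y)\in E$ there is $z_0$ with $|z-z_0|\le b-c\tau$ such that $B(z_0,b)$ and either all its upward or all its downward translates miss $\operatorname{supp}\sigma$.

If $x\notin(-2,2)^p$, take $z_0=z$. Otherwise $|\xi(z)|\ge\tau/2$, and by symmetry we may assume $\xi(z)\ge\tau/2$. Let $\mathbf n$ be the upward unit normal to the graph of $\gamma$ over $x$. By the bound on $\nabla^2\gamma$, the ball $B(z+b\mathbf n,b)$ lies in $\{\xi\ge\tau/2\}$. As $\xi$ is Lipschitz, for a small constant $c$ the ball of radius $b$ around $z_0=z+(b-c\tau)\mathbf n$ lies in $\{\xi\ge\tau/4\}$. So do its upward translates, and the claim follows.

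Move $B(z_0,b)$ away from $\operatorname{supp}\sigma$ in vertical steps of length $b/4$, with centres $z_0,z_1,\dots$. After a bounded number of steps the ball lies in the region where Lemma A.1 applies. Since $B(z_j,b/2)\subset B(z_{j+1},3b/4)$, repeated use of Lemma A.2 with parameter $1/4$ gives $|u|\le Ce^{-c/\lambda(\delta)}$ on $B(z_0,b/2)$. One more application, with parameter $c\tau/b$, gives

$$|u(z)|\le C\tau^{-d-1}e^{-c\tau/\lambda(\delta)}\le C\rho^{-d-1}\rho^{\,c\rho/\lambda(\delta)}.$$

Together with (A.8) and (A.9), this yields

$$\rho^{\,p+s+d+3/2}\le C\rho^{\,c\rho/\lambda(\delta)}.$$

For small $\rho$ we have $C\le\rho^{-1/2}$, so $c\rho/\lambda(\delta)\le p+s+d+2$. Therefore $A=(\rho/\vartheta)^s\le C\lambda(\delta)^s$. ∎

**Proof of Theorem 4.2.** With $w=\varphi_r\nu$ we have $(m,w)\in\Theta_s$ and $E\|\widehat{\mathcal F}_n^0-\mathcal F(m,w)\|^2\le1/n$. So, with probability at least $1-n^{-1/2}$, the left side of (A.4) is at most $4\alpha+2n^{-1/4}\le6(\alpha+1/n)^{1/4}$. On that event apply Theorem 4.1 and the inequality $\lambda(6\delta^{1/4})\le C\lambda(\delta)$. The complementary event contributes at most $2Mn^{-1/2}\le C\lambda(1/n)^s$.

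The same argument applies to the compact subset of partially linear pairs. There, $|\widehat\beta_j-\beta_j|$ and $|\widehat g-g|$ are both bounded by $\sup_D|\widehat m-m|$. ∎

**Proof of Theorem 4.3.** Let $\delta=\alpha+1/n$ and $K=\lceil C_0/\lambda(\delta)\rceil$, with $C_0$ a large constant. Suppose that, in two models, the laws of $S$ are supported in $B(0,R)$, where $R^2=p+M^2$, and have the same moments up to degree $K$. Let $\sigma$ be their difference, $p_0,p_1$ the densities of $z$, and $p_*$ the $N(0,I_d)$ density. Then

$$\Big(\int|p_0-p_1|\Big)^2\le\int\frac{(p_0-p_1)^2}{p_*}=\iint e^{a^{\mathrm T}b}\sigma(da)\,\sigma(db)\le4\sum_{k>K}\frac{R^{2k}}{k!}.$$

For large $C_0$, the total variation distance is thus at most $K^{-K/3}\le\delta/4$.

Couple the two samples so that the expected number of differing observations is at most $(n\alpha+1)/4$. By Markov's inequality, at most $n\alpha$ observations differ with probability at least $1/2$. On that event a contamination turns the second sample into the first. Hence the two risks of any estimator add up to at least half the distance between the two parameters. It remains to construct the models. By the condition on $\kappa$, any design density between $2^{-p-1}$ and $2^{-p+1}$ is allowed.

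(a) Let $x$ be uniform on $D$, $\beta=0$, $k=\lceil s\rceil+1$ and $N=2kK+2$. Define

$$g(\cos\phi)=A\sin^{2k}\!\phi\,\sin(N\phi),\qquad0\le\phi\le\pi,$$

and $g=0$ outside $[-1,1]$. By induction and Bernstein's inequality, for $j\le\lceil s\rceil$ we have $g^{(j)}(\cos\phi)=A\sin^{2k-2j}\!\phi\;Q_j(\phi)$, where $Q_j$ is a trigonometric polynomial of degree at most $N+j$ bounded by $CN^j$. So $m=\pm g(t)$ belongs to $\mathcal H_s$ when $A=cN^{-s}$ with $c$ small.

The two signs give the same moments of even order in $m(x)$. For odd $l$ and $j+l\le K$,

$$\int_{-1}^1t^jg(t)^l\,dt=\frac{A^l}2\int_{-\pi}^{\pi}\cos^j\!\phi\,\sin^{2kl+1}\!\phi\,\sin^l(N\phi)\,d\phi=0,$$

because $j+2kl+1<N$ and $\sin^l(N\phi)$ contains only nonzero multiples of the frequency $N$. So all moments up to degree $K$ agree, while $\sup|g|\ge cN^{-s}\ge c\lambda(\delta)^s$.

(b) Let $N=2K+1$ and let $T_j$ denote the Chebyshev polynomials. For a polynomial $Q(t,y)$ of degree at most $K$ in each variable, put $\widetilde Q(t)=Q(t,T_N(t))$ and

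$$\Lambda_a(Q)=\int_{-1}^1\{Q(t,T_N(t)-a)-Q(t,T_N(t))\}\,dt,\qquad|a|\le K^{-2}.$$

Since $N>2K$, the functions $\cos(i\phi)\cos(jN\phi)$, $0\le i,j\le K$, are orthogonal on $[0,\pi]$, with squared norms at least $\pi/4$. So the coefficients of $Q$ in the basis $T_i(t)T_j(y)$ are at most $4\sup_{[-1,1]}|\widetilde Q|$ in modulus. Also $|T_j'(y)|\le CK^2$ for $j\le K$ and $|y|\le1+K^{-2}$. Hence $|\Lambda_a(Q)|\le C|a|N^4\sup_{[-1,1]}|\widetilde Q|$.

The degree of $\widetilde Q$ is at most $N^2$, so its Legendre expansion gives $\sup_{[-1,1]}|\widetilde Q|\le CN^2\|\widetilde Q\|_{L^2[-1,1]}$. By the Riesz theorem in the space of the polynomials $\widetilde Q$, there is $h_a$ in that space, depending continuously on $a$, with

$$\Lambda_a(Q)=\int_{-1}^1\widetilde Q\,h_a,\qquad\sup_{[-1,1]}|h_a|\le C|a|N^8 .$$

Taking $Q=1$ gives $\int h_a=0$. For $P$ of degree at most $K$ in each variable, taking $Q(t,y)=P(t,y+a)$ gives

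$$\int_{-1}^1P(t,T_N(t)+a)\{1+h_a(t)\}\,dt=\int_{-1}^1P(t,T_N(t))\,dt. \tag{A.10}$$

Let $b=cN^{-8}$ and $A=cN^{-2\lceil s\rceil}$, with $c$ so small that $|h_a|\le1/2$ for $|a|\le b$. In the first model, let $x$ be uniform on $D$ and $m=AT_N(t)$. In the second, let $x$ have density $2^{-p}\{1+h_{bx_1}(t)\}$ and $m=Abx_1+AT_N(t)$.

On $[-1,1]$ we have $|T_N^{(j)}|\le N^{2j}$. For small $c$, both functions therefore extend to elements of $\mathcal H_s$: continue $T_N$ by its Taylor polynomials of degree $\lceil s\rceil$ at $\pm1$, and multiply $m$ by a fixed cutoff. By (A.10), the moments of $S$ agree up to degree $K$. The slopes differ by $Ab\ge c\lambda(\delta)^{2\lceil s\rceil+8}$. ∎
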